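# Minimal size of uniformly strongly universal reservoir systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yasumoto and Tanaka proved that one recurrent neural network (RNN) reservoir can approximate, through its linear readout alone, every member of a class of contracting dynamical systems with Barron state maps. For strictly contracting targets and error $\varepsilon$, their bound on the size of the reservoir is $\exp(O(\varepsilon^{-2}\ln(1/\varepsilon)))$. We show that the minimal size is

$$\exp\left((1+o(1))\frac{E\ln^2(1/\varepsilon)}{2\ln(1/\lambda)}\right),$$

where $E$ is the input dimension and $\lambda$ is an explicit function of the Lipschitz and Barron constants. An RNN reservoir attains this size, and no reservoir of any kind does better. We also determine the leading constant for exponentially forgetting targets that may expand distances temporarily. If such targets forget at rate $t^{-\alpha}$, the minimal size is $\exp(\Theta(\varepsilon^{-2/\alpha}))$. For inputs of fixed length $T\ge2$, the minimal state dimension has order $\varepsilon^{-ET}$.

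## 1 Introduction

In reservoir computing (Jaeger, 2001; Maass et al., 2002), an input sequence drives an untrained dynamical system, and a task is learned by fitting a readout of its state. Approximation theorems for this model differ in how the reservoir is selected.

- In *weak* universality, the reservoir may depend on the target (Grigoryeva and Ortega, 2018a; Gonon and Ortega, 2021).
- For *random* reservoirs, the error is bounded in probability or in expectation for sufficiently regular targets (Gonon et al., 2023).
- In *strong* universality, one reservoir serves a whole class of targets (Cuchiero et al., 2022).

Yasumoto and Tanaka (2024) call the last property *uniform* when the error bound is common to the class. They established it for RNN reservoirs and contracting Barron systems by running a finite covering of the class in parallel. The resulting reservoir is very large, and they give no lower bound on the size.

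We determine how large the reservoir must be, for the same targets, architecture and error criterion. The main work lies in the lower bounds. A target applies the same finite-dimensional map at every step, obeys a prescribed Barron bound, and forgets its state at a prescribed rate under every input. We construct families of targets that meet all these constraints and are nevertheless almost as hard to approximate linearly as arbitrary functions with the same sensitivity to past inputs.

Section 2 fixes the setting and Section 3 states four tools. Sections 4 and 5 treat finite-length and left-infinite inputs. Section 6 compares the results with earlier work, and Section 7 lists what remains open. Full proofs are given in the appendices.

The contributions are the following.

- For inputs of fixed length, we find the minimal state dimension up to a constant factor (Theorem 9).
- For left-infinite inputs, we prove upper and lower bounds for arbitrary class parameters and forgetting rates (Theorem 10).
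- We deduce the exact asymptotics of the logarithm of the minimal size when $\lambda<1$ or when forgetting is exponential or stretched exponential. For $\lambda>1$ and polynomial forgetting we deduce its exact order (Corollary 11).

## 2 Preliminaries

### 2.1 Notations

Fix $p\in[1,\infty]$ with conjugate exponent $q$, dimensions $D,E\ge1$, and positive numbers $M,S,I,L$ and $P<S$. Unless stated otherwise, $C$ denotes a positive constant that depends only on these parameters and may change between occurrences.

Let $\mathcal B_S\subset\mathbb R^D$ and $\mathcal B_I\subset\mathbb R^E$ be the closed $p$-norm balls of radii $S$ and $I$, and let $\mathcal B=\mathcal B_S\times\mathcal B_I$. We write $e_1$ for the first unit vector of $\mathbb R^E$, $\ln_+=\max\{\ln,0\}$, and $l_\varepsilon=\ln(1/\varepsilon)$.

### 2.2 Target dynamical systems

A target is a recursion $x(t)=g(x(t-1),u(t))$ with inputs in $\mathcal B_I$, whose output is its state. The following conditions are those of Yasumoto and Tanaka (2024).

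**Definition 1 (Barron class).** Put $\|\omega\|_{\mathcal B}=\sup_{v\in\mathcal B}|\omega^\top v|$. A function $f$ on $\mathcal B$ belongs to $\mathcal Z_M$ if $|f(0)|\le M$ and it has an extension whose Fourier density $\tilde f$ satisfies

$$f(v)=f(0)+\int(e^{i\omega^\top v}-1)\tilde f(\omega)\,d\omega\quad(v\in\mathcal B),\qquad \int\|\omega\|_{\mathcal B}|\tilde f(\omega)|\,d\omega\le M.$$

**Definition 2 (targets).** The class $\mathcal G$ consists of all maps $g:\mathcal B\to\mathbb R^D$ such that every component lies in $\mathcal Z_M$, every $g(\cdot,u)$ is $L$-Lipschitz in the $p$-norm, and $\|g(x,u)\|_p\le P$.

**Definition 3 (contracting targets).** Fix a positive sequence $\Delta_t\to0$. The class $\mathcal G_{\rm c}$ consists of all $g\in\mathcal G$ with the following property. For every $t\ge1$, two trajectories that start in $\mathcal B_S$ and receive the same inputs are less than $\Delta_t$ apart after $t$ steps.

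Thus we take the largest classes that the constants allow. Our bounds involve

$$\lambda=\min\left\{L,\frac{D^{1/p}M}{S}\right\},\qquad \lambda_-=\min\{\lambda,1\},\qquad L_{\rm u}=\frac{D^{1/p}M}{I},$$

$$\Delta_t^*=\min_{0\le j\le t}\Delta_j\lambda_-^{t-j}\quad(\Delta_0:=2S),\qquad \Phi(T,\varepsilon)=E\sum_{k=0}^{T-1}\ln_+\frac{\lambda^k}{\varepsilon}.$$

**Lemma 4 (stability).** Every $g\in\mathcal G$ satisfies

$$\|g(x,u)-g(x',u')\|_p\le\lambda\|x-x'\|_p+L_{\rm u}\|u-u'\|_p.$$

If $g\in\mathcal G_{\rm c}$, two trajectories as in Definition 3 are at most $\Delta_t^*$ apart after $t$ steps.

### 2.3 Reservoir systems and approximation error

A reservoir is any recursion $s(t)=\mathbf r(s(t-1),u(t))$ on $\mathbb R^{N_{\rm res}}$. Its output is $Ws(t)$, where only the matrix $W$ may depend on the target. It is an *RNN reservoir* if

$$\mathbf r(s,u)=A_1\rho(A_2s+A_3u+b_1)+b_2,$$

where the ReLU $\rho$ acts on $N_{\rm hid}$ hidden nodes. The *size* of an RNN reservoir is $N_{\rm res}+N_{\rm hid}$.

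The *worst error* on a class of targets is

$$\sup_g\ \sup_u\ \sup_t\ \|x(t)-W_gs(t)\|_p,$$

where $W_g$ is the readout assigned to $g$. A reservoir *achieves error* $\varepsilon$ if some assignment makes this at most $\varepsilon$.

For inputs of length $T$, the class is $\mathcal G$ and the times are $-T+1,\dots,0$. All targets start from a given $x_{\rm init}\in\mathcal B_S$, and the initial state of the reservoir is part of its design.

For left-infinite inputs, the class is $\mathcal G_{\rm c}$ and the times are all $t\le0$. The reservoir must have a unique state sequence for each input, which is the echo state property, and this sequence must be bounded.

## 3 Tools for upper and lower bounds

### 3.1 Multiplication by feedforward neural networks

The error in the next lemma is proportional to $|a|$. This will allow us to sum it over a very large number of reservoir coordinates.

**Lemma 5.** Let $\varphi:\mathbb R^E\to[0,1]$ be $\Lambda$-Lipschitz, $\Lambda\ge1$, and supported in $[-I-1,I+1]^E$. For $0<\delta\le1/2$ there is a ReLU network $\Pi$ with one hidden layer of at most $(\Lambda/\delta)^C$ nodes such that

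$$|\Pi(a,u)-a\varphi(u)|\le\delta|a|\qquad(|a|\le2,\ u\in\mathcal B_I).$$

### 3.2 Construction of maps in the Barron class

If $f(v)=\int e^{i\omega^\top v}d\mu(\omega)$ for a finite complex measure $\mu$, let $\|f\|_A$ be the total variation of $\mu$. This norm dominates the supremum norm, is submultiplicative, and does not increase under affine substitutions.

Let $\mathcal A$ be the set of such functions of $(y,u)\in\mathbb R\times\mathbb R^E$ for which $|\mu|$ has a finite first moment. Define

$$[f]=\|\partial_yf\|_A+\frac IS\sum_{i=1}^E\|\partial_{u_i}f\|_A .$$

Then $[f_1f_2]\le[f_1]\|f_2\|_A+\|f_1\|_A[f_2]$.

Let $\mathbf a=\pm D^{-1/q}(1,\dots,1)^\top$ and $\mathbf c=\pm D^{-1/p}(1,\dots,1)^\top$, with a common sign chosen so that $\mathbf a^\top x_{\rm init}\le0$. Note that $\|\mathbf a\|_q=\|\mathbf c\|_p=\mathbf a^\top\mathbf c=1$.

**Lemma 6 (lifting).** Let $G\in\mathcal A$ be real, with $[G]<\lambda$ and $|G|\le\min\{P,M\}$ on $\mathbb R\times\mathcal B_I$. Then $g(x,u)=G(\mathbf a^\top x,u)\,\mathbf c$ belongs to $\mathcal G$.

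For this target, $y=\mathbf a^\top x$ obeys $y(t)=G(y(t-1),u(t))$. From the first step on, the distance between two trajectories equals the distance between their values of $y$. If a reservoir approximates $g$ within $\varepsilon$, then $y(0)$ is within $\varepsilon$ of a linear combination of the coordinates of $s(0)$. It therefore suffices to construct scalar targets.

To use nearly the whole Barron constant, we need cutoffs of norm close to one. Part (i) below is the classical plateau construction (Rudin, 1962, Section 2.6).

**Lemma 7 (cutoffs).** Let $w\ge1$ and $\bar w=2w+3$.

(i) There is a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes for $|x|\ge\bar w$, and satisfies $\|\chi\|_A\le1+1/w$.

(ii) For $Z\ge2\bar w$ there is a smooth odd $\zeta_Z$ that equals $x$ on $[-1,1]$, is nondecreasing on $[0,Z-\bar w]$, is constant on $[\bar w,Z-\bar w]$, and vanishes for $|x|\ge Z+\bar w$. It satisfies

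$$|\zeta_Z|\le\bar w,\qquad|\zeta_Z'|\le1,\qquad\|\zeta_Z\|_A\le2Z,\qquad\|\zeta_Z'\|_A\le1+2/w.$$

### 3.3 A lower bound on dimension

Let $z\in(2,3)$ be the first positive zero of the Bessel function of order zero, so that $\int_0^{2\pi}e^{iz\cos t}dt=0$. Given $K$ positive integers $m_k$, put

$$\Omega=\prod_k\{1,\dots,m_k\}^E,\qquad X=([-1,1]^E)^K,\qquad\Theta_\omega(\xi)=z\sum_k\cos(\pi\omega_k^\top\xi_k)$$

for $\omega\in\Omega$ and $\xi\in X$. The next lemma adapts the projection argument for fixed bases of Barron (1993); see also Kůrková and Sanguineti (2002).

**Lemma 8.** Let $\Psi$ be real, continuous and $2\pi$-periodic, with $\left|\frac1{2\pi}\int_0^{2\pi}\Psi(t)e^{-it}dt\right|\ge2\varepsilon$. Let $f_\omega:X\to\mathbb R$ be arbitrary. Suppose that a linear space $\mathcal V$ of functions on $X$ approximates each function

$$f_\omega+\Psi(\Theta_\omega-\phi),\qquad\omega\in\Omega,\quad\phi\in[0,2\pi],$$

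uniformly within $\varepsilon$. Then $\dim\mathcal V\ge\frac34e^{-6K}\prod_km_k^E$.

## 4 Minimal size: Finite-length inputs

### 4.1 Result

**Theorem 9.** There is a constant $C$ such that the following hold for all $T\ge2$ and $0<\varepsilon\le1/2$.

(i) Some RNN reservoir achieves error $\varepsilon$ on inputs of length $T$, with

$$\ln N_{\rm res}\le\Phi(T,\varepsilon)+CT\ln T,\qquad\ln N_{\rm hid}\le\Phi(T,\varepsilon)+C(T\ln T+l_\varepsilon).$$

(ii) If $\varepsilon\le T^{-C}\lambda_-^T$, every reservoir that achieves error $\varepsilon$ on inputs of length $T$ satisfies

$$\ln N_{\rm res}\ge\Phi(T,\varepsilon)-CT\ln T.$$

In particular, for fixed $T$ the minimal state dimension is $\Theta(\varepsilon^{-ET})$, both among RNN reservoirs and among all reservoirs.

### 4.2 Outline of proof

By Lemma 4, the input at lag $k$ needs to be resolved only to accuracy about $\varepsilon/(T\lambda^k)$. For (i), the reservoir computes a product partition of unity at these resolutions, adding one factor per time step. The readout stores the values of the target at the grid points.

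For (ii), we reserve a small cube of the input space for each lag. On the $k$th cube, the target adds to its state an oscillation of amplitude about $\varepsilon\lambda^{-k}$. The Barron bound then permits frequencies up to about $\lambda^k/\varepsilon$. Each later step multiplies the oscillation by almost $\lambda$, so all oscillations arrive at time $0$ with the same amplitude. The last step takes the cosine of their sum, and Lemma 8 applies. Appendices B and C contain the details.

## 5 Minimal size: Left-infinite inputs

### 5.1 Result

Let $n(\varepsilon)$ be the least state dimension of any reservoir that achieves error $\varepsilon$ on $\mathcal G_{\rm c}$. Let $N(\varepsilon)$ be the least size of an RNN reservoir that does so. Clearly $n(\varepsilon)\le N(\varepsilon)$.

**Theorem 10 (main theorem).** There is a constant $C$, independent of $(\Delta_t)$, such that the following hold for all integers $T\ge2$ and all $0<\varepsilon\le1/2$.

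(i) If $\Delta_T^*\le\varepsilon/2$, then $\ln N(\varepsilon)\le\Phi(T,\varepsilon)+C(T\ln T+l_\varepsilon)$.

(ii) If $\Delta_T^*\ge T^C\varepsilon$, then $\ln n(\varepsilon)\ge\Phi(T,\varepsilon)-C(T\ln T+l_\varepsilon)$.

(iii) Let $\lambda>1$, $T\ge C$ and $\varepsilon\le1/C$. If $\Delta_t\ge C\varepsilon e^{-t/T}$ for all $t\ge1$, then $\ln n(\varepsilon)\ge T^2/C$.

Define the memory length $\tau(\varepsilon)=\min\{t\ge2:\Delta_t^*\le\varepsilon\}$. In the corollary, $\varepsilon\to0$ and constants may also depend on $(\Delta_t)$.

**Corollary 11 (asymptotics of the minimal size).**

(a) Suppose that $\lambda<1$, with $(\Delta_t)$ arbitrary, or that $\ln(1/\Delta_t)\sim\beta t^\gamma$ for some $\beta,\gamma>0$. Then

$$\ln n(\varepsilon)\sim\ln N(\varepsilon)\sim\Phi(\tau(\varepsilon),\varepsilon).$$

(b) If $\Delta_t^*=\Theta(e^{-\beta t})$, then both $\ln n(\varepsilon)$ and $\ln N(\varepsilon)$ equal

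$$E\,\frac{2\beta+\ln\lambda}{2\beta^2}\,l_\varepsilon^2+O(l_\varepsilon\ln l_\varepsilon).$$

For the strictly contracting class of Yasumoto and Tanaka, where $L<L_{\rm sc}<1$ and $\Delta_t=2SL_{\rm sc}^t$, the leading coefficient is $E/(2\ln(1/\lambda))$.

(c) Let $\lambda>1$, and let $(\Delta_t)$ be nonincreasing with $\inf_t\Delta_{2t}/\Delta_t>0$. Then

$$\tau(C\varepsilon)^2/C\le\ln n(\varepsilon)\le\ln N(\varepsilon)\le C\,\tau(\varepsilon/2)^2.$$

In particular, if $\Delta_t=\Theta(t^{-\alpha})$ with $\alpha>0$, both logarithms are $\Theta(\varepsilon^{-2/\alpha})$.

### 5.2 Outline of proof

Part (i) applies the construction of Section 4 to the latest $T$ inputs.

The lower bounds have an additional difficulty. The targets must preserve or amplify information along the test inputs, while forgetting it under all inputs. For (ii), the first input coordinate serves as a clock. Two trajectories merge unless this coordinate decreases by a fixed amount at every step, which can happen only a bounded number of times.

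That construction loses a power of $T$ in the amplitude of the output, which is too much when forgetting is polynomial. For (iii), the state itself serves as the clock, by drifting out of the region where the map expands. The oscillations are collected at a very small scale, and the result is then amplified to a fixed fraction of the range of the state.

## 6 Discussion

### 6.1 Scale of the reservoirs

Yasumoto and Tanaka (2024, Sections 5–7) obtain error $\Delta_T+O(m^{-1/2})\sum_{k<T}L^k$ with size $T\exp(O(m\ln m))$, where $m$ is proportional to the width of each component network. The term $\Delta_T$ is absent for finite-length inputs. The table compares logarithms of sizes.

| Setting | Bound from their construction | Optimal value |
|---|---|---|
| Fixed length $T$ (state dimension) | $O(\varepsilon^{-2}l_\varepsilon)$ | $ETl_\varepsilon+O(1)$ |
| Strictly contracting | $O(\varepsilon^{-2}l_\varepsilon)$ | $\sim El_\varepsilon^2/(2\ln(1/\lambda))$ |
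| $\lambda>1$, $\Delta_t=e^{-\beta t}$ | $\varepsilon^{-O(1)}$ | $\sim E(2\beta+\ln\lambda)l_\varepsilon^2/(2\beta^2)$ |
| $\lambda>1$, $\Delta_t=t^{-\alpha}$ | $\exp(O(\varepsilon^{-1/\alpha}))$ | $\Theta(\varepsilon^{-2/\alpha})$ |

Our upper bounds use only the conclusions of Lemma 4 and the bound $P$. The same reservoir therefore serves all Lipschitz systems with those constants, in every state dimension and without a Barron condition.

### 6.2 Comparison with existing work

The closest quantitative work on filters is that of Pan et al. (2024). They determine the growth of the metric entropy of Lipschitz fading-memory systems with exponential or polynomial weights. They attain it with RNNs that interpolate on a lag-dependent grid. For $\lambda<1$, the grid count behind our upper bound is theirs in substance, and we do not claim it as new.

Their lower bound does not transfer to the present class. In the strictly contracting case, the covering of Yasumoto and Tanaka shows that the filters of $\mathcal G$ have entropy $O(\varepsilon^{-2}l_\varepsilon)$, whereas the fading-memory class has superpolynomial entropy. Corollary 11(b) shows that this much smaller class still requires the full grid count, to leading order in the exponent. The case $\lambda>1$ has a different mechanism, since older inputs must be resolved more finely than recent ones.

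On an analytic subclass with restricted scalar inputs, the signature reservoirs of Cuchiero et al. (2022) need only $\exp(O(l_\varepsilon\ln l_\varepsilon))$ states; see Yasumoto and Tanaka (2024, Section 7.2). By Corollary 11(b), no reservoir has this efficiency on the whole strictly contracting class.

### 6.3 Cost of fixing the reservoir

For one strictly contracting target, the weak approximation and the cascade of Yasumoto and Tanaka give an RNN with $O(\varepsilon^{-2}l_\varepsilon)$ nodes. Corollary 11(b) therefore separates weak from uniform strong universality by a superpolynomial factor, even when $D=E=1$. This does not conflict with the polynomial rate that Gonon et al. (2023) prove for state-space targets using output feedback, because there the readout changes the state dynamics.

## 7 Conclusion

In the cases of Corollary 11(a) and (b), RNN reservoirs of size $n(\varepsilon)^{1+o(1)}$ suffice, and $\ln n(\varepsilon)$ is known with its leading constant. In case (c) we obtain matching orders for polynomial forgetting, but not the constant.

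Some cases remain open. For $\lambda=1$ and $\Delta_t=t^{-\alpha}$, Theorem 10 gives only $\varepsilon^{-c}\le\ln n(\varepsilon)=O(\varepsilon^{-1/\alpha}l_\varepsilon)$ for some $c>0$. For $\lambda\ge1$ and other sequences outside Corollary 11, its bounds need not match. The upper bounds are proved for the ReLU only, while the lower bounds hold for every activation function.

## Appendix A. Proofs of the lemmas

### A.1 Proof of Lemma 4

We have $|e^{i\omega^\top v}-e^{i\omega^\top v'}|\le|\omega^\top(v-v')|$. For $v=(x,u)$ and $v'=(x',u')$, the right side is at most

$$\|\omega\|_{\mathcal B}\left(\|x-x'\|_p/S+\|u-u'\|_p/I\right).$$

Integrating and taking the $p$-norm over the components gives the Lipschitz constants $D^{1/p}M/S$ in $x$ and $L_{\rm u}$ in $u$. The constant $L$ is also valid in $x$, which proves the first claim.

Let $0\le j\le t$. If $\lambda<1$, apply Definition 3 to the first $j$ steps and the Lipschitz bound to the remaining ones. If $\lambda\ge1$, apply Definition 3 to the last $j$ steps. For $j=0$, use the diameter $2S$ in place of Definition 3. In each case the distance is at most $\Delta_j\lambda_-^{t-j}$. ∎

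### A.2 Proof of Lemma 5

Extend $\varphi$ periodically from $[-I-1,I+1]^E$. Its Fejér mean of order $m$ in each variable has uniform error at most $C\Lambda m^{-1/2}$. Choose $m\le C(\Lambda/\delta)^2$ so that this error is at most $\delta/2$. The mean is a sum of at most $m'=(2m+1)^E$ terms $c\cos f(u)$, where $|c|\le1$ and $f$ is affine with $|f|\le Cm$ on $\mathcal B_I$.

Put $\eta=\delta/(6m')$ and $U(x)=\int_0^x\cos(\eta\lfloor t\rfloor)\,dt$. Then

$$U(f(u)/\eta)-U(f(u)/\eta-a)=\int_0^a\cos\bigl(\eta\lfloor f(u)/\eta-t\rfloor\bigr)\,dt.$$

For $|t|\le2$, the argument of the cosine differs from $f(u)$ by at most $3\eta$. The expression is therefore within $3\eta|a|$ of $a\cos f(u)$.

The function $U$ is continuous and piecewise linear with integer breakpoints. On the relevant interval $|x|\le Cm/\eta+2$, it is a constant plus a combination of at most $Cm/\eta$ ReLUs. Summing over the $m'$ terms gives total error at most $\delta|a|$, with at most $Cm'm/\eta\le(\Lambda/\delta)^C$ nodes. ∎

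### A.3 Proof of Lemma 6

The Lipschitz condition follows from $|\partial_yG|\le[G]<L$. The bounds on $\|g\|_p$ and $|g_d(0)|$ follow from the bound on $|G|$.

Each component $g_d$ is represented by a finite measure $\mu_d$. It is the image of the measure of $\pm D^{-1/p}G$ under $(\omega_0,\omega)\mapsto(\omega_0\mathbf a,\omega)$. Since $\|(\omega_0\mathbf a,\omega)\|_{\mathcal B}\le S|\omega_0|+I\|\omega\|_1$, we get

$$\int\|\cdot\|_{\mathcal B}\,d|\mu_d|\le D^{-1/p}S[G]=:M'<M.$$

To obtain a Fourier density, multiply $g_d$ by $\prod_i\chi(x_i/R)\prod_i\chi(u_i/R)$, where $\chi$ is given by Lemma 7(i) and $R\ge\max\{S,I\}$. This does not change $g_d$ on $\mathcal B$. The multiplier has a Fourier density of $L^1$ norm at most $(1+1/w)^{D+E}$, whose first absolute moment is $O_w(1/R)$.

The product thus has an integrable Fourier density, obtained by convolution with $\mu_d$. Its Barron integral is at most

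$$(1+1/w)^{D+E}M'+O_w(\|G\|_A/R).$$

This is less than $M$ when first $w$ and then $R$ are large. ∎

### A.4 Proof of Lemma 7

The function $(2w)^{-1}1_{[-w,w]}*1_{[-w-2,w+2]}$ equals $1$ on $[-2,2]$ and vanishes for $|x|\ge2w+2$. By the Cauchy–Schwarz inequality and Plancherel's theorem, its $A$-norm is at most $\sqrt{1+2/w}\le1+1/w$. Convolving it with a smooth even probability density supported in $[-1,1]$ gives $\chi$.

Define

$$\zeta_Z(x)=\int_0^x\left(\chi(t)-\tfrac12\chi(t-Z)-\tfrac12\chi(t+Z)\right)dt.$$

At most one of the three terms is nonzero at any point, and the pointwise claims follow.

Write $\chi(x)=\int\tilde\chi(\omega)e^{i\omega x}d\omega$, where $\tilde\chi$ is real. The Fourier density of $\zeta_Z'$ is $\tilde\chi(\omega)(1-\cos Z\omega)$. Hence

$$\|\zeta_Z'\|_A\le\int\tilde\chi(\omega)(1-\cos Z\omega)\,d\omega+2\int(|\tilde\chi|-\tilde\chi)\le\chi(0)-\chi(Z)+\frac2w=1+\frac2w.$$

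Finally, $|1-\cos Z\omega|\le Z|\omega|$ gives $\|\zeta_Z\|_A\le Z\|\chi\|_A\le2Z$. ∎

### A.5 Proof of Lemma 8

Write $e^{iz\cos t}=\sum_jc_je^{ijt}$. Then $c_0=0$ and $\sum_j|c_j|\le e^z\le e^3$. For fixed nonzero integers $j_k$, the functions $\exp(i\pi\sum_kj_k\omega_k^\top\xi_k)$, $\omega\in\Omega$, are orthonormal for the uniform probability measure on $X$. Expanding each factor of $e^{i\Theta_\omega}$ and using the triangle inequality, we obtain

$$\Bigl\|\sum_\omega a_\omega e^{i\Theta_\omega}\Bigr\|_{L^2(X)}\le e^{3K}\Bigl(\sum_\omega|a_\omega|^2\Bigr)^{1/2}.$$

So the Gram matrix of the functions $e^{i\Theta_\omega}$ has operator norm at most $e^{6K}$.

To avoid any measurability assumption on $\mathcal V$, restrict all functions to a finite uniform grid in $X$ with normalized counting measure. Let $\mathsf P$ be the orthogonal projection onto the complex span of the restrictions of $\mathcal V$. We have

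$$\frac1{2\pi}\int_0^{2\pi}\bigl(f_\omega+\Psi(\Theta_\omega-\phi)\bigr)e^{i\phi}d\phi=e^{i\Theta_\omega}\cdot\frac1{2\pi}\int_0^{2\pi}\Psi(t)e^{-it}dt.$$

Applying $1-\mathsf P$ gives $\|(1-\mathsf P)e^{i\Theta_\omega}\|\le1/2$, and therefore $\|\mathsf Pe^{i\Theta_\omega}\|^2\ge3/4$.

Let $\Gamma$ be the Gram matrix on the grid. Summing over $\omega$ and over an orthonormal basis of the range of $\mathsf P$ yields $\frac34|\Omega|\le\|\Gamma\|\dim\mathcal V$. As the grid is refined, $\Gamma$ converges to the Gram matrix on $X$. ∎

## Appendix B. Proofs of Theorems 9(i) and 10(i)

**Interpolation.** Let $V_j(u_0,\dots,u_{j-1})$ be the state of $g$ after it receives $u_{j-1},\dots,u_0$ in this order, starting from $x_{\rm init}$. For left-infinite inputs, take $x_{\rm init}=0$. By Lemma 4, $V_j$ is $L_{\rm u}\lambda^k$-Lipschitz in $u_k$. Also $\|V_j\|_p\le P$.

For $0\le k<T$, let $h_k=\min\{1,\varepsilon/(4TL_{\rm u}\lambda^k)\}$. Take the tensor-product hat functions of a grid with spacing $h_k/(2E)$, and keep those that do not vanish identically on $\mathcal B_I$. Call them $\varphi_{k,i}$, $1\le i\le m_k$. They sum to $1$ on $\mathcal B_I$, are $C/h_k$-Lipschitz, and have supports of diameter at most $h_k$. Moreover,

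$$\ln m_k\le E\ln_+(\lambda^k/\varepsilon)+C\ln T.\tag{1}$$

Choose a point $v_{k,i}\in\mathcal B_I$ in each support. For $j\le T$ and $\alpha=(i_0,\dots,i_{j-1})$, write $v_\alpha=(v_{0,i_0},\dots,v_{j-1,i_{j-1}})$. Then

$$\Bigl\|V_j(u_0,\dots,u_{j-1})-\sum_\alpha V_j(v_\alpha)\prod_{k<j}\varphi_{k,i_k}(u_k)\Bigr\|_p\le L_{\rm u}\sum_{k<j}\lambda^kh_k\le\frac\varepsilon4.\tag{2}$$

**A chain of length $j$.** Put $\delta=\min\{1,\varepsilon/P\}/(8T)$. Let $\Pi_{k,i}$ be the network of Lemma 5 for $\varphi_{k,i}$ with accuracy $\delta/m_k$. The chain has blocks $s^{(k)}\in\mathbb R^{m_k\cdots m_{j-1}}$, $0\le k<j$, which are updated by

$$s^{(k)}_{i,\alpha}(t)=\Pi_{k,i}\bigl(s^{(k+1)}_\alpha(t-1),u(t)\bigr),\qquad s^{(j)}\equiv1.$$

This is an RNN reservoir. Its state is a continuous function of the latest $j$ inputs, so it has the echo state property and bounded states. Triangular structures are used for the same purpose by Gonon and Ortega (2021) and Yasumoto and Tanaka (2024).

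Let $\bar s^{(k)}$ obey the same recursion with $a\varphi_{k,i}(u)$ in place of $\Pi_{k,i}(a,u)$. This is a state-affine recursion (compare Grigoryeva and Ortega, 2018b). Each $\bar s^{(k)}(t)$ is a probability vector, and

$$\bar s^{(0)}_\alpha(t)=\prod_{k<j}\varphi_{k,i_k}(u(t-k)).$$

Let $d_k=\sup_t\|s^{(k)}(t)-\bar s^{(k)}(t)\|_1$, so that $d_j=0$. If $d_{k+1}\le1$, then $\|s^{(k+1)}(t)\|_1\le2$. Lemma 5 and $\sum_i\varphi_{k,i}=1$ then give $d_k\le d_{k+1}+2\delta$. By induction, $d_0\le2T\delta\le\varepsilon/(4P)$. Together with (2), this shows that the readout of $s^{(0)}$ with columns $V_j(v_\alpha)$ approximates $V_j$ within $\varepsilon/2$.

**Left-infinite inputs.** Use one chain of length $T$. By Lemma 4, $x(t)$ is within $\Delta_T^*\le\varepsilon/2$ of $V_T(u(t),\dots,u(t-T+1))$. The total error is at most $\varepsilon$.

**Finite-length inputs.** Use one chain of each length $j=1,\dots,T$, all initialized at zero. Replace the constant $s^{(j)}$ by one additional state coordinate, which is initially $1$ and is updated to $0$.

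Since $\Pi_{k,i}(0,u)=0$, block $k$ of chain $j$ vanishes except at step $j-k$. At step $j$, block $0$ of chain $j$ therefore has the value analyzed above, while block $0$ of every other chain is zero. The sum of the $T$ readouts has error at most $\varepsilon/2$ at every step.

**Size.** In both cases $N_{\rm res}\le1+T^2\prod_{k<T}m_k$, so (1) gives $\ln N_{\rm res}\le\Phi(T,\varepsilon)+CT\ln T$. Each coordinate uses at most

$$\max_k\bigl(Cm_k/(h_k\delta)\bigr)^C\le\exp\bigl(C(T+l_\varepsilon)\bigr)$$

hidden nodes. The stated bounds follow. ∎

## Appendix C. Proofs of the lower bounds

### C.1 Common notation

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes for $|x|\ge2$. In this appendix, $u_i$ is the $i$th coordinate of $u$. Given centers $v_k\in\mathbb R^E$, a length $\ell>0$ and $\omega\in\Omega$, put

$$\psi_k(u)=\prod_{i=1}^E\psi\Bigl(\frac{u_i-v_{k,i}}\ell\Bigr),\qquad\theta_k(u)=z\cos\frac{\pi\omega_k^\top(u-v_k)}\ell.$$

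Scaling and the product rule give

$$\begin{gathered}\|\psi_k\|_A+\|\theta_k\|_A+\|e^{\pm i\theta_k}\|_A\le C,\qquad[\psi_k\cdot(u_1-v_{k,1})]\le C,\\ [\psi_k\theta_k]+[\psi_ke^{\pm i\theta_k}]\le Cm_k/\ell.\end{gathered}\tag{3}$$

At the test inputs $v_k+\ell\xi_k$, $\xi\in X$, we have $\psi_k=1$, and the values of the $\theta_k$ sum to $\Theta_\omega(\xi)$.

When a multiple of $u_1$ stands alone as a summand, we read $u_1$ as $u_1\psi(u_1/I)\in\mathcal A$. This changes nothing on $\mathcal B_I$.

The test sequences below depend on $\xi$ but not on the target. Along them, the coordinates of $s(0)$ span a space $\mathcal V$ of functions on $X$ with $\dim\mathcal V\le N_{\rm res}$.

### C.2 Proofs of Theorems 9(ii) and 10(ii)

Let $K\ge2$ and $\Lambda=B_0K$, where $B_0\ge1$ is a sufficiently large constant. In Steps 1–4, the constants $C$ do not depend on $B_0$. Assume

$$\varepsilon\le\Lambda^{-7}\lambda_-^K.\tag{4}$$

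**Step 1: the targets.** Set

$$\nu=\frac{\lambda K}{K+3},\qquad\eta=\Lambda\varepsilon,\qquad r=\Lambda^2\varepsilon\lambda_-^{-K},\qquad h=\Lambda^2r,$$

$$H=\frac{2I}{K+1},\qquad b=\frac hH,\qquad\ell=\frac H{2\Lambda^2}.$$

For $0\le k<K$, set

$$v_k=(-I+(k+1)H)e_1,\qquad y_k=bv_{k,1},\qquad m_k=\Bigl\lceil\frac{\lambda^k}{\Lambda^6\varepsilon}\Bigr\rceil.$$

Then $y_{k-1}=y_k-h$ and $b\ell=r/2$. The test cubes lie in $\mathcal B_I$, and the $\psi_k$ have disjoint supports. By (4) and $(1+3/K)^K\le e^3$,

$$h\le\Lambda^{-3},\quad b\le C\Lambda^{-2},\quad\ell^{-1}\le C\Lambda^3,\quad m_k\le\frac{2\lambda^k}{\Lambda^6\varepsilon},\quad\nu^{-k}\le e^3\lambda^{-k}.\tag{5}$$

Take $w=K$ and $\zeta=\zeta_{2\bar w}$ in Lemma 7. Let $c_{K-1}=1$, and let $c_k=1-\nu$ for $k<K-1$. For $\omega\in\Omega$ and $\phi\in[0,2\pi]$, define $G=F+J+Q$ by

$$\begin{aligned}
F(y,u)&=bu_1-h+\nu r\,\zeta\Bigl(\frac{y-bu_1}r\Bigr),\\
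J(u)&=\sum_{k=1}^{K-1}\psi_k(u)\Bigl(\eta\nu^{1-k}\theta_k(u)-c_kb(u_1-v_{k,1})\Bigr),\\
Q(y,u)&=4\varepsilon\,\psi_0(u)\,\psi\Bigl(\frac{y-y_0}r\Bigr)\cos\Bigl(\frac{y-y_0}\eta+\theta_0(u)-\phi\Bigr).
\end{aligned}$$

We have $|J|+|Q|\le Cr$. Also, $Q\ne0$ implies $|y-bu_1|<2r+2b\ell=3r$. Hence, for $u\in\mathcal B_I$,

$$|G(y,u)-bu_1+h|\le CKr,\tag{6}$$

$$G(y,u)=bu_1-h+J(u)\quad\text{if }|y-bu_1|\ge3\bar wr.\tag{7}$$

**Step 2: membership in $\mathcal G$.** Lemma 7, (3) and (5) give

$$\begin{aligned}
[F]&\le\nu(1+2/K)+Cb\le\lambda-\frac\lambda{K+3}+C\Lambda^{-2},\\
[J]&\le C\sum_{k=1}^{K-1}\bigl(\eta\nu^{1-k}m_k/\ell+b\bigr)\le CK\Lambda^{-2},\\
[Q]&\le C\varepsilon\,(1/\eta+1/r+m_0/\ell)\le C/\Lambda.
\end{aligned}$$

Thus $[G]<\lambda$ for large $B_0$. By (5) and (6), $|G|\le C\Lambda^{-2}$ on $\mathbb R\times\mathcal B_I$. Lemma 6 therefore yields a target $g\in\mathcal G$.

**Step 3: forgetting.** Suppose that two trajectories are still distinct after $t\ge2$ common inputs, whose first coordinates are $a_1,\dots,a_t$. Let $1\le j<t$. By (6), both states after step $j$ are within $CKr$ of $ba_j-h$. By (7), at least one of them is within $3\bar wr$ of $ba_{j+1}$. Consequently, for large $B_0$,

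$$ba_j-ba_{j+1}\ge h-CKr>\frac{K+1}{K+2}\,h.$$

The sum of the left sides is at most $2bI=(K+1)h$, so $t\le K+2$.

For $1\le t\le K+2$, (6) and the Lipschitz bound show that the distance after $t$ steps is at most

$$CKr\lambda_-^{t-1}\le\Lambda^3\varepsilon\lambda_-^{t-K-2}.$$

On the other hand, $\Delta_t\ge\Delta_{K+2}^*\lambda_-^{t-K-2}$ by the definition of $\Delta^*$. Hence

$$\Delta_{K+2}^*>\Lambda^3\varepsilon\quad\Longrightarrow\quad g\in\mathcal G_{\rm c}.\tag{8}$$

**Step 4: the test trajectories.** Let $u(-k)=v_k+\ell\xi_k$ for $0\le k<K$. In the left-infinite case, let all earlier inputs be zero. The state that receives $u(-K+1)$ is nonpositive. For inputs of length $K$ this follows from the sign of $\mathbf a$, and for left-infinite inputs it follows from (6).

We claim that, for $k\le K-2$, the state that receives $u(-k)$ is $y_k+d_k$, where

$$d_k=\eta\nu^{-k}\sum_{j=k+1}^{K-1}\theta_j(u(-j)).$$

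Note that $|d_k|\le3e^3K\eta\lambda_-^{-K}\le r/2$.

The input $u(-K+1)$ has $u_1\ge I-H-\ell\ge H/4$, so $bu_1\ge h/4\ge3\bar wr$. Thus (7) applies, and $c_{K-1}=1$ gives the claim for $k=K-2$.

Suppose that the claim holds for some $k\ge1$, and put $\sigma=b\ell\xi_{k,1}$. Since $|d_k-\sigma|\le r$, the function $\zeta$ acts as the identity. Also $Q=0$. The next state is

$$y_k+\sigma-h+\nu(d_k-\sigma)+\eta\nu^{1-k}\theta_k(u(-k))-(1-\nu)\sigma=y_{k-1}+d_{k-1}.$$

This proves the claim. At the last step $J=0$ and both cutoffs in $Q$ equal $1$, so

$$y(0)=F(y_0+d_0,u(0))+4\varepsilon\cos(\Theta_\omega(\xi)-\phi).$$

The first term does not depend on $\phi$.

**Step 5: conclusion.** Apply Lemma 8 with $\Psi(t)=4\varepsilon\cos t$. Every reservoir that approximates all these targets within $\varepsilon$ satisfies

$$\ln N_{\rm res}\ge E\sum_{k<K}\ln m_k-6K-1\ge\Phi(K,\varepsilon)-CK\ln K.$$

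For Theorem 9(ii), take $K=T$. Its hypothesis implies (4) when its constant is large.

For Theorem 10(ii), the cases $T=2,3$ are trivial for large $C$. If $T\ge4$, take $K=T-2$. Since $\Delta_T^*\le2S\lambda_-^T$, the hypothesis $\Delta_T^*\ge T^C\varepsilon$ implies both (4) and the premise of (8). Finally, $\Phi(T,\varepsilon)-\Phi(T-2,\varepsilon)\le C(T+l_\varepsilon)$. ∎

### C.3 Proof of Theorem 10(iii)

**Step 1: the targets.** Fix $w\ge1$ with $(1+2/w)^2<\lambda$. Let $\kappa>0$ be a small constant with $\kappa(\bar w+1)\le1/8$, to be fixed in Step 2. Let $K$ be the largest even integer with $4\bar w(K+1)\le T$. Set

$$R=\frac{384\bar w\varepsilon}\kappa,\qquad\delta=\frac1{4\bar w(K+1)},\qquad\vartheta=1-\delta,\qquad\nu=\vartheta+\kappa,$$

$$b=\frac RI,\qquad H=\delta I,\qquad h=\delta R,\qquad\ell=\frac H{8E},\qquad\eta=\frac h{6K}.$$

Once $\kappa$ is fixed, the hypotheses allow us to assume that $R$ is small and $K$ is large. In particular, $K\ge4$ and $1+\kappa/2\le\nu\le1+\kappa$.

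Put $v_k=kHe_1$ and $y_k=R+kh$ for $|k|\le K$. Put $m_k=\lceil\nu^{k-1}\rceil$ for $1\le k\le K$. From Lemma 7 take $\chi$, $\zeta=\zeta_{2\bar w}$ and $\zeta^\circ=\zeta_{2/\delta+\bar w}$. Fix a smooth $1$-periodic function $\varpi$ with $|\varpi|\le1$ and $\varpi(x)=x$ for $|x|\le1/4$.

The three gates

$$\gamma_j(u)=\chi\bigl(4\bar w(u_1/I-j)\bigr),\qquad j=-1,0,1,$$

are supported in the disjoint sets $|u_1-jI|\le I/4$. Moreover, $\gamma_0=1$ for $|u_1|\le(K+1)H$. Define

$$G(y,u)=\gamma_0(u)F(y,u)+\gamma_1(u)\,y_K+\gamma_{-1}(u)Q(y),$$

where

$$\begin{aligned}
F(y,u)={}&2\vartheta R\,\zeta\Bigl(\frac y{2R}\Bigr)+\delta bu_1+\kappa h\,\zeta^\circ\Bigl(\frac{y-R-bu_1}h\Bigr)\\
&+(\nu-1)h\,\varpi\Bigl(\frac{u_1}H\Bigr)+\eta\sum_{k=1}^K\nu^{1-k}\psi_k(u)\theta_k(u),\\
Q(y)={}&y_{-2}+\kappa\eta\,\psi\Bigl(\frac{2(y-R)}h\Bigr)\cos\Bigl(\frac{y-R}\eta-\phi\Bigr).
\end{aligned}$$

**Step 2: membership in $\mathcal G$.** In this step $C$ does not depend on $\kappa$. We have $h\|\zeta^\circ\|_A\le CR$, $\eta/\ell\le CR/K$ and $\nu^{1-k}m_k\le2$. Lemma 7 and (3) give

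$$\|F\|_A+\|Q\|_A\le CR,\qquad[F]\le1+2/w+C(\kappa+R),\qquad[Q]\le C\kappa.$$

Since $\|\gamma_j\|_A\le1+1/w$ and $[\gamma_j]\le C$, it follows that

$$|G|\le CR,\qquad[G]\le(1+2/w)^2+C(\kappa+R).$$

Fix $\kappa$ so small that the last bound is less than $\lambda$ for all small $R$. Lemma 6 yields $g\in\mathcal G$.

**Step 3: forgetting.** Suppose that $G(y,u)\ne G(y',u)$, and put $Y=\max\{|y|,|y'|\}$. There are two cases.

- If $\gamma_0(u)\ne0$, both images have modulus at most $\vartheta Y+h/4+\kappa(\bar w+1)h+3\eta\le\vartheta Y+h/2$.
- Otherwise $\gamma_{-1}(u)\ne0$ and $Y\ge R-h$. Both images then have modulus at most $R-2h+\eta\le\vartheta Y+h/2$.

Since $h=(1-\vartheta)R$, two trajectories that are still distinct after $t$ steps are both bounded by $CR\vartheta^{t-1}+R/2$. After $C/\delta$ steps, they therefore stay in $[-5R/8,5R/8]$ for as long as they remain distinct.

On this interval $Q$ is constant. If $\gamma_0(u)\ne0$, the argument of $\zeta^\circ$ lies in

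$$\left[-\frac{15}{8\delta},-\frac1{8\delta}\right]\subset\left[-\frac2\delta,-\bar w\right],$$

where $\zeta^\circ$ is constant. So $G(\cdot,u)$ is $\vartheta$-Lipschitz on the interval for every $u$.

The distance after $t\ge1$ steps is thus at most $CRe^{-\delta t}\le CRe^{-t/T}$. This is less than $\Delta_t$ when the constant in the hypothesis is large. Hence $g\in\mathcal G_{\rm c}$.

**Step 4: collecting the oscillations.** After an infinite string of zeros, apply the following inputs, the last one at time $0$:

$$Ie_1,\quad v_K+\ell\xi_K,\ \dots,\ v_1+\ell\xi_1,\quad-Ie_1,\quad v_{-2},\ \dots,\ v_{-K}.$$

The first of them sets the state to $y_K$.

Let $1\le k\le K$, $u=v_k+\ell\xi_k$ and $|d|\le h/2$. At $(y_k+d,u)$, both $\zeta$ and $\zeta^\circ$ act as the identity, and $\varpi(u_1/H)=\ell\xi_{k,1}/H$. The terms linear in $b\ell\xi_{k,1}$ have total coefficient $\delta-\kappa+\nu-1=0$. Also $\vartheta y_k+\delta kh=y_{k-1}$. Hence

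$$G(y_k+d,u)=y_{k-1}+\nu d+\eta\nu^{1-k}\theta_k(u).$$

By induction, the deviation from $y_k$ is $\eta\nu^{-k}\sum_{j>k}\theta_j$, which has modulus at most $3K\eta=h/2$. After these $K$ inputs the state is $R+\eta\Theta_\omega(\xi)$. The input $-Ie_1$ maps it to

$$y_{-2}+\kappa\eta\cos(\Theta_\omega(\xi)-\phi).$$

**Step 5: amplification.** For $-K\le k\le-2$ and $|d|\le R$,

$$G(y_k+d,v_k)=y_k-h+f(d),\qquad f(d)=\vartheta d+\kappa h\,\zeta^\circ(d/h).$$

During the last $K-1$ steps, $|d|\le\eta+K\kappa\bar wh\le R$, so this formula applies throughout. Therefore

$$y(0)=R-(K+1)h+\Psi(\Theta_\omega(\xi)-\phi),\qquad\Psi(t)=f^{\circ(K-1)}(\kappa\eta\cos t),$$

where $f^{\circ(K-1)}$ is the $(K-1)$-fold iterate of $f$.

The map $f$ is odd and increasing on $[-R,R]$. It equals $\nu d$ on $[0,h]$, and $f(d)\ge\vartheta d+\kappa h\ge h$ on $[h,R]$.

If $\cos t\ge1/2$, the initial deviation is at least $\kappa h/(12K)$. Because $\nu\ge1+\kappa/2$ and $K$ is large, the deviation is at least $h$ after $K/2-1$ steps. The remaining $K/2$ steps give

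$$\Psi(t)\ge\kappa h\,\frac K2\,\vartheta^K\ge\frac{\kappa hK}4\ge\frac{\kappa R}{32\bar w}=12\varepsilon.$$

The function $\Psi$ is even and has the sign of $\cos t$. The condition $\cos t\ge1/2$ holds on one third of a period. Thus

$$\frac1{2\pi}\int_0^{2\pi}\Psi(t)e^{-it}dt\ge\frac13\cdot\frac12\cdot12\varepsilon=2\varepsilon.$$

Lemma 8 now yields

$$\ln n(\varepsilon)\ge E\binom K2\ln(1+\kappa/2)-6K-1\ge T^2/C.\qquad∎$$

## Appendix D. Proof of Corollary 11

Write $\tau=\tau(\varepsilon)$. Since $\Delta^*$ is positive and nonincreasing, $\tau\to\infty$. We denote by $T_+$ and $T_-$ the values of $T$ used in parts (i) and (ii) of Theorem 10.

**(a)** First let $\lambda<1$. Then $\Delta_{t+1}^*\le\lambda\Delta_t^*$, so $\tau=O(l_\varepsilon)$ and $\Delta^*_{\tau-1-j}>\lambda^{-j}\varepsilon$. We may therefore take $T_+=\tau+O(1)$ and $T_-=\tau-O(\ln\tau)$. Each lag contributes at most $El_\varepsilon$ to $\Phi$, so both bounds equal

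$$\Phi(\tau,\varepsilon)+O(l_\varepsilon\ln\tau).$$

Each lag $k\le l_\varepsilon/(2\ln(1/\lambda))$ contributes at least $El_\varepsilon/2$. Hence $\Phi(\tau,\varepsilon)\ge\tau l_\varepsilon/C$, and the remainder is negligible.

Now let $\lambda\ge1$ and $\ln(1/\Delta_t)\sim\beta t^\gamma$. Then $\ln(1/\Delta_t^*)\sim\beta t^\gamma$ and $\tau\sim(l_\varepsilon/\beta)^{1/\gamma}$. For any fixed $\delta\in(0,1)$ and small $\varepsilon$, we may take $T_\pm=\lceil(1\pm\delta)\tau\rceil$. Here

$$\Phi(T,\varepsilon)=ETl_\varepsilon+E\binom T2\ln\lambda,$$

and the remainders in Theorem 10 are $o(\tau l_\varepsilon)$. Let $\varepsilon\to0$ and then $\delta\to0$.

**(b)** We may take $T_\pm=l_\varepsilon/\beta+O(\ln l_\varepsilon)$. The inequality $\Delta_t^*\le2S\lambda_-^t$ forces $\beta\ge\ln(1/\lambda)$, so $l_\varepsilon+x\ln\lambda\ge0$ for $0\le x\le l_\varepsilon/\beta$. Therefore

$$\Phi(T_\pm,\varepsilon)=E\int_0^{l_\varepsilon/\beta}(l_\varepsilon+x\ln\lambda)\,dx+O(l_\varepsilon\ln l_\varepsilon),$$

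which is the stated expression. In the strictly contracting case $\Delta_t^*=2S\lambda^t$, so $\beta=\ln(1/\lambda)$.

**(c)** There are $a,c>0$ such that $\Delta_t\ge c\Delta_T(T/t)^a$ whenever $t\ge T\ge1$. Together with monotonicity, this gives $\Delta_t\ge c'\Delta_Te^{-t/T}$ for all $t,T\ge1$ and some $c'>0$. Theorem 10(iii) thus applies with $T=\tau(C\varepsilon)-1$ for a large constant $C$, which proves the lower bound.

Taking $T=1$ in the first inequality shows that $l_\varepsilon=O(\ln\tau(\varepsilon/2))$. Theorem 10(i) with $T=\tau(\varepsilon/2)$ then proves the upper bound. ∎
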